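# Optimal designs for support union recovery in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate group Lasso estimates the set of $s$ nonzero rows of a $p\times K$ coefficient matrix. Obozinski, Wainwright and Jordan proved that with a standard Gaussian design it needs $2\psi\log p$ observations, where $\psi$ is their sparsity-overlap function. We ask how far this threshold can be lowered by a design chosen without knowledge of the support or of the signs of the rows. The answer involves a *row-overlap function* $\varphi\le\psi$ and the ratio $\kappa=\psi/\varphi$. Among Gaussian designs with arbitrary covariance, the optimal sample size has order $\psi\{\log s+\log p/\log(e\kappa)\}$. When $\log s=o(\log p)$, independent covariates are optimal if and only if $\kappa=1$, and the largest factor that correlation can save is $(\frac12+o(1))\log K$. Deterministic designs can do much better. We construct one that needs only $2\varphi\log p$ observations, saving a factor of up to $(1+\sqrt K)/2$. We also prove that this is the exact limit, constant included, for dense and nearly isometric designs.

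## 1. Introduction

Consider the multivariate linear model
$$Y=XB^*+W,\qquad X\in\mathbb R^{n\times p},\quad B^*\in\mathbb R^{p\times K},$$
where $W$ has independent $N(0,\sigma^2)$ entries. The *support union* $S$ is the set of the $s$ nonzero rows of $B^*$. The multivariate group Lasso estimates it by the nonzero rows of a solution of
$$\min_{B\in\mathbb R^{p\times K}}\ \frac1{2n}\|Y-XB\|_F^2+\lambda_n\sum_{j=1}^p\|\beta_j\|,\tag{1}$$
where $\beta_j$ is the $j$th row of $B$.

Let $z_1,\dots,z_s$ be the nonzero rows of $B^*$, scaled to unit length. Obozinski, Wainwright and Jordan (2011), henceforth OWJ, showed that for a standard Gaussian design the method passes from failure to success at $n=2\psi(B^*)\log(p-s)$, where
$$\psi(B^*)=\max_{\|u\|=1}\sum_{l=1}^s\langle z_l,u\rangle^2 .$$
The case $K=1$ is the Lasso threshold of Wainwright (2009).

OWJ also treat correlated Gaussian designs, but there their two bounds no longer match. Their necessary condition becomes vacuous as soon as two inactive covariates are nearly equal. It therefore leaves open whether independent covariates are the best possible.

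### 1.1. The choice of design

Much related work varies the penalty [Negahban and Wainwright (2011); Jalali, Ravikumar and Sanghavi (2013)] or gives each regression its own design [Wang, Liang and Xing (2013)]. For a fixed design and random coefficients, Candès and Plan (2009) and Eldar and Rauhut (2010) give sufficient conditions that favor nearly orthogonal columns.

The closest work on optimizing the design is that of Stallrich et al. (2023), for $K=1$. They examine compound symmetric correlation matrices. They find that orthogonality is ideal when the signs of the coefficients are unknown, and that positive correlation helps when the signs are known. Information-theoretic bounds, such as those of Jin and Rao (2013), apply to all estimators and weaken as the signal grows, so they do not capture the limits of (1).

These results suggest that, with unknown signs, correlation can only hurt. Our lower bounds confirm this for $K=1$. For every $K\ge2$ it is false.

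### 1.2. Our results

Restrict the direction $u$ in the definition of $\psi$ to the rows themselves. This gives the *row-overlap function*
$$\varphi(B^*)=\max_{1\le i\le s}\sum_{l=1}^s\langle z_l,z_i\rangle^2 .$$
Put $\kappa=\psi/\varphi$. For $\log s=o(\log p)$, our results are as follows.

| Designs | Optimal sample size | Largest gain over the first row |
|---|---|---|
| Standard Gaussian (OWJ) | $2\psi\log p$ | $1$ |
| Gaussian, any covariance | $(2+o(1))\,\psi\log p/\log\kappa$ as $\kappa\to\infty$ | $(\frac12+o(1))\log K$ |
| Deterministic, dense, nearly isometric | $2\varphi\log p$ | $(1+\sqrt K)/2$ |

The lower bound in the second row needs no eigenvalue or irrepresentable condition. The lower bound in the third row requires $s$ to exceed a power of $\log p$.

The mechanism is geometric. Recovery requires a dual vector $V_j\in\mathbb R^K$ to stay in the unit ball for each inactive covariate $j$. With independent covariates these vectors fill a centered ellipsoid, whose longest axis is measured by $\psi$. If instead covariate $j$ is a near copy of the $i$th active covariate, then $V_j$ lies near the boundary point $z_i$. To first order only its component along $z_i$ matters, and that component is measured by $\varphi$. A good design therefore arranges the covariates in tight clusters.

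The constructions borrow from superposition coding [Cover (1972)] and from the generalized random energy model [Derrida (1985)]. The lower bounds turn a successful design into a code for a Gaussian channel. For the channel view of support recovery see Jin and Rao (2013), and for nearest-neighbor decoding under non-Gaussian noise see Lapidoth (1996).

Section 2 states the results, Sections 3–5 prove them, and Section 6 lists what remains open. Two short proofs and the standard inequalities we use are in the appendices.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. "With high probability" (w.h.p.) means with probability tending to one. Implied constants may depend on $K$, on the law $\nu$ introduced below, and on a fixed $\varepsilon$.

## 2. Main results and some consequences

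### 2.1. Notation and assumptions

We fix $K$, $\sigma>0$ and a symmetric probability measure $\nu$ on the unit sphere of $\mathbb R^K$. We let $s\to\infty$ with $s\le p/2$ and $s\le n$, so that $\log(p-s)\sim\log p$.

The support $S=\{J_1,\dots,J_s\}$ is sampled uniformly without replacement. Row $J_l$ of $B^*$ is $t_lz_l$, where $z_1,\dots,z_s$ are independent with law $\nu$ and the lengths $t_l>0$ are arbitrary. Let $Z\in\mathbb R^{s\times K}$ have rows $z_l$. The design may depend on $(n,p,s,\nu)$, but $X$, $J$, $Z$ and $W$ are independent. Set
$$M=\mathbb E[z_1z_1^T],\qquad \psi=s\|M\|,\qquad \varphi=s\max_{z\in\operatorname{supp}\nu}z^TMz,\qquad\kappa=\psi/\varphi .$$
By the law of large numbers, $\psi(B^*)/\psi$ and $\varphi(B^*)/\varphi$ tend to one.

**Definition.** A sequence of designs is *consistent* if there are $\lambda_n>0$ and $b_n<\infty$ such that
$$\inf_{t_1,\dots,t_s\ge b_n}\mathbb P\big[\text{(1) has a unique solution, and its row support is }S\big]\to1 .$$

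This is the form of the guarantee in Theorem 1 of OWJ: one tuning parameter works for all sufficiently strong signals. Our lower bounds allow any $\lambda_n$ and $b_n$. The designs in Theorems 1 and 3(a) work with $\lambda_n$ of order $\sigma\sqrt{\log p/n}$ and $b_n=O(\sigma)$.

### 2.2. Gaussian designs

A *Gaussian design* has independent $N(0,\Sigma)$ rows, for some $\Sigma\succ0$.

**Theorem 1.** *A consistent Gaussian design exists in each of the following cases.*

(a) *$n=\lceil50\,\psi\{\log s+\log p/\log(e\kappa)\}\rceil$.*

(b) *$\log s=o(\log p)$, $\kappa>1$, and $n=\lceil(1-\varepsilon)\,2\psi\log p\rceil$, where $\varepsilon>0$ is a small constant depending on $\kappa$.*

(c) *$\log s=o(\log p)$, $\log\kappa\ge10$, and $n=\lceil2\psi\log p/(\log\kappa-2\log\log\kappa-4)\rceil$.*

The converse holds for every covariance matrix and every sparsity level.

**Theorem 2.** *Every consistent Gaussian design satisfies*
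$$n\ge(2-o(1))\max\Big\{\varphi\log p,\ \ \psi\log s,\ \ \frac{\psi\log p}{3+\log\kappa}\Big\}.$$

In particular, Theorem 1(a) is optimal up to a universal constant.

### 2.3. Deterministic designs

Here the converse uses two conditions.

**(D1)** *Near isometry.* All columns $X_j$ have norm $\sqrt n$, and $\sqrt{\log s}\,\|X_S^TX_S/n-I\|\to0$ in probability.

**(D2)** *Density.* For some $L=o(s/\log^{11}p)$,
$$\frac1p\sum_{j=1}^p\langle X_j,y\rangle^4\le L\Big(\frac1p\sum_{j=1}^p\langle X_j,y\rangle^2\Big)^2\quad\text{for all }y\in\mathbb R^n.\tag{2}$$

Condition (D1) concerns only a typical support, so it permits highly correlated columns. Condition (D2) excludes very sparse matrices.

**Theorem 3.**

(a) *Let $\log s=o(\log p)$, fix $\varepsilon\in(0,1)$, and put $n=\lceil(1+\varepsilon)\,2\varphi\log p\rceil$. There is a consistent deterministic design that satisfies* (D1), *and satisfies* (2) *with $L=4$.*

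(b) *Let $s^2=o(p)$. Every consistent deterministic design satisfying* (D1) *and* (D2) *has $n\ge(2-o(1))\,\varphi\log p$.*

The two parts match whenever $\log^{11}p\ll s\le p^{o(1)}$.

### 2.4. Some consequences of Theorems 1–3

The next lemma is proved in Appendix A.

**Lemma 1.** *We have $s/K\le\varphi\le\psi\le s$ and $\kappa\le(1+\sqrt K)/2$. Moreover, $\kappa=1$ if and only if the support of $\nu$ contains a leading eigenvector of $M$.*

Call $2\psi\log p/n$ the *gain* of a consistent design. The theorems, Lemma 1 and Example 3 below give the following.

**Corollary 1.**

(a) *If $\kappa=1$, or if $\log s\sim\log p$, no Gaussian design has asymptotic gain above one.*

(b) *If $\log s=o(\log p)$, the best asymptotic gain of a Gaussian design exceeds one exactly when $\kappa>1$. For $\log\kappa\ge10$ it lies between $\log\kappa-2\log\log\kappa-4$ and $\log\kappa+3$. Its supremum over $\nu$ is $(\frac12+o(1))\log K$ as $K\to\infty$.*

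(c) *If $\log^{11}p\ll s\le p^{o(1)}$, the best asymptotic gain under* (D1) *and* (D2) *is $\kappa$. Its maximum over $\nu$ is $(1+\sqrt K)/2$.*

**Example 1 (No gain).** We have $\kappa=1$ for a single regression, for identical regressions ($M$ has rank one), for orthonormal regressions ($M=I/K$), and for disjoint supports ($\nu$ lives on the coordinate axes). In these examples of OWJ, no covariance matrix improves even the constant in their threshold.

**Example 2 (Two row directions).** Let $K=2$, and let the rows be split equally between two lines at angle $\alpha\in(0,\pi/2)$. Up to signs, this is the family simulated in Section 2.4.3 of OWJ. Then
$$\psi=\tfrac s2(1+\cos\alpha),\qquad\varphi=\tfrac s2(1+\cos^2\alpha).$$
So for $\log s=o(\log p)$, independent covariates are suboptimal at every such angle.

**Example 3 (One common regression).** Let $K\ge2$ and
$$z=\pm K^{-1/4}e_1\pm(1-K^{-1/2})^{1/2}e_k,$$
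with independent signs and $k$ uniform on $\{2,\dots,K\}$. Each relevant covariate enters the first regression and one other. The matrix $M$ is diagonal, with $M_{11}=1/\sqrt K$ and remaining entries $1/(K+\sqrt K)$. Hence $\psi=s/\sqrt K$, $\varphi=2s/(K+\sqrt K)$ and $\kappa=(1+\sqrt K)/2$. In units of $s\log p$, the three rows of the table become
$$\frac2{\sqrt K},\qquad\frac{4+o(1)}{\sqrt K\log K},\qquad\frac4{K+\sqrt K}.$$

## 3. Proof of Theorem 1

### 3.1. The dual certificate

When $X_S$ has full column rank, define
$$R=X_S(X_S^TX_S)^{-1}Z,\qquad V_j=R^TX_j .$$
Note that $V_{J_l}=z_l$. All our proofs go through the following form of the primal–dual witness argument of OWJ, proved in Appendix B.

**Lemma 2.** (a) *If the design is consistent and $X_S$ has full column rank w.h.p., then $\max_j\|V_j\|\le1$ w.h.p.*

(b) *Let $\gamma=\gamma_n\in(0,1]$. Suppose that w.h.p.*
$$\max_{j\notin S}\|V_j\|\le1-\gamma,\qquad X_S^TX_S\succeq\tfrac n2I,\qquad\max_j\|X_j\|^2\le2n .$$
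*Then the design is consistent, with $\lambda_n=9\sigma\gamma^{-1}\sqrt{\log p/n}$ and $b_n=48\lambda_n\sqrt s/\gamma$.*

### 3.2. Block-diagonal covariances

Split the covariates into $m\ge s^3$ blocks, possibly empty, of size at most $\lceil p/m\rceil$. Let $k(j)$ be the block of $j$. Take $\Sigma$ block diagonal with unit diagonal.

Two distinct random indices share a block with probability at most $1/m$. So w.h.p. no block contains two active indices, and then $\Sigma_{SS}=I$. In all cases of Theorem 1, $n$ is at least a constant times $s\log p$. Hence the last two conditions of Lemma 2(b) hold, and
$$R^TR=\tfrac sn\,(M+o_P(1)).$$

Let $\omega_1,\dots,\omega_p$ be the columns of a new $K\times p$ matrix with independent $N(0,\Sigma)$ rows. If $j\notin S$ shares a block with $J_l$, put $q_j=\Sigma_{jJ_l}$ and $\zeta_j=\omega_j-q_j\omega_{J_l}$. If the block of $j$ is *unoccupied*, meaning that it has no active index, put $q_j=0$ and $\zeta_j=\omega_j$.

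Given $(J,Z,X_S)$, the family $(V_j)_{j\notin S}$ is distributed as $(q_jz_l+(R^TR)^{1/2}\zeta_j)_{j\notin S}$. Set $r_j=\sqrt{\psi/n}\,\|\zeta_j\|$. Expanding the square gives, w.h.p. and uniformly in $j$,
$$\|V_j\|^2\le q_j^2+(1+o(1))\Big(\frac{2|q_j|r_j}{\sqrt\kappa}+r_j^2\Big).\tag{3}$$
It remains to keep the right side below a constant smaller than one.

### 3.3. Proof of part (b)

Take $m=\lceil p^\alpha\rceil$ with $0<\alpha<1/2$, and let the correlation within blocks be $1/2$. Then $\omega_j=(g_{k(j)}+g_j')/\sqrt2$ for independent $N(0,I_K)$ vectors $g_k,g_j'$.

Put $\Lambda^2=2\log p$. By union bounds for $\chi^2$ variables, w.h.p.
$$\max_k\|g_k\|^2\le(\alpha+o(1))\Lambda^2,\qquad\max_j\big(\|g_{k(j)}\|^2+\|g_j'\|^2\big)\le(1+o(1))\Lambda^2 .$$
The occupied blocks contain $p^{1-\alpha+o(1)}$ indices in all. In these blocks $\|g_j'\|^2\le(1-\alpha+o(1))\Lambda^2$, while $\|g_{k(j)}\|$ and $\|g'_{J_l}\|$ are $o(\Lambda)$. Up to $o(1)$ terms, we obtain
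$$r_j\le\frac{\sqrt\alpha+\sqrt{1-\alpha}}{\sqrt{2(1-\varepsilon)}}\ \text{ in unoccupied blocks},\qquad r_j\le\sqrt{\frac{1-\alpha}{2(1-\varepsilon)}}\ \text{ in occupied blocks}.$$

At $\alpha=1/2$ and $\varepsilon=0$, the bound (3) for occupied blocks equals $\frac12+\frac1{2\sqrt\kappa}<1$. Fix $\alpha<1/2$ so close to $1/2$ that it stays below one. Since $\sqrt\alpha+\sqrt{1-\alpha}<\sqrt2$, both bounds are then below one for small $\varepsilon>0$. ∎

### 3.4. Proof of parts (a) and (c)

We fill each block with a spherical code of low dimension. Fix $\tau\in(0,1)$ such that
$$\delta:=\frac3{(1-\tau)\sqrt\kappa}<1,\qquad\text{and put}\quad d=1+\Big\lceil\frac{\log p}{\log(1/\delta)}\Big\rceil .$$

For a fixed unit vector $v\in\mathbb R^d$ and a uniform one $v'$, the variable $1-\langle v,v'\rangle^2$ is Beta$(\frac{d-1}2,\frac12)$. This law stochastically dominates Beta$(\frac{d-1}2,1)$, so the variable is below $\delta^2$ with probability at most $\delta^{d-1}\le1/p$. A greedy choice therefore gives unit vectors $v_1,\dots,v_p$ with $1-\langle v_i,v_j\rangle^2\ge\delta^2$ for $i\ne j$.

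Take $m=s^3$, and set $\Sigma_{ij}=(1-1/p)\langle v_i,v_j\rangle$ for distinct $i,j$ in the same block. Then $\Sigma\succ0$, and
$$\omega_j=\sqrt{1-1/p}\;H_{k(j)}v_j+p^{-1/2}g_j',$$
where the $H_k$ are independent $K\times d$ standard Gaussian matrices. By (C2), w.h.p.
$$\max_k\|H_k\|\le D:=\sqrt d+\sqrt K+\sqrt{8\log s}.$$

Suppose that $n\ge\psi D^2/\tau$. Let $y_j=(1-\langle v_j,v_{J_l}\rangle^2)^{1/2}$ in occupied blocks and $y_j=1$ elsewhere. Then $y_j\ge\delta$ and $r_j\le\sqrt\tau\,y_j+o(1)$. By (3),
$$\|V_j\|^2\le1-y_j\Big\{(1-\tau)y_j-\frac2{\sqrt\kappa}\Big\}+o(1)\le1-\frac\delta{\sqrt\kappa}+o(1).$$
So the design is consistent whenever $n\ge\psi D^2/\tau$.

For (c), take $\tau=1-1/\log\kappa$. Then $D^2\sim\log p/\log(1/\delta)$, and
$$2\tau\log(1/\delta)\ge\log\kappa-2\log\log\kappa-2\log3-1.$$
This suffices because $2\log3+1<4$.

For (a) with $\kappa\ge6^4$, take $\tau=1/2$. Then $\log(1/\delta)\ge\frac14\log\kappa$, so
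$$D^2/\tau\le12+6K+48\log s+24\log p/\log\kappa,$$
which suffices for large $s$. If $\kappa<6^4$, then $n\ge6\psi\log p$. In that case $\Sigma=I$ works, since $q_j=0$ and $r_j^2\le\frac13+o(1)$. ∎

## 4. Proof of Theorem 2

We freeze all active indices but the last. After the frozen covariates are projected out, the candidates for the last index form a set of unit vectors. We show that consistency makes these vectors a reliable code for a Gaussian channel, with a noise level set by $\varphi$. It also makes them behave like a subset of a sphere of dimension $n/\psi$. Both facts limit the size of the code.

### 4.1. Isolating one active row

Choose linearly independent $x_1,\dots,x_p\in\mathbb R^p$ with Gram matrix $\Sigma$. Then $X_j=Gx_j$ for an $n\times p$ standard Gaussian matrix $G$. For an index set $A$, write
$$\Theta^A=(\Sigma_{AA})^{-1},\qquad a_j^A=\Theta^A\Sigma_{Aj},$$
and let $P_A$ project onto the orthogonal complement of $\{x_i:i\in A\}$.

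Let $S'=S\setminus\{J_s\}$, let $Z'$ consist of the first $s-1$ rows of $Z$, and put
$$z=z_s,\qquad N=(\sqrt n+2\sqrt s)^2,\qquad Q=Z'^T\Theta^{S'}Z'/N .$$
For $j\notin S'$, write $P_{S'}x_j=\ell_ju_j$ with $\ell_j>0$ and $\|u_j\|=1$. The $u_j$ are distinct. Let $\rho_{ij}=\langle u_i,u_j\rangle$.

Let $H$ be an independent $K\times p$ standard Gaussian matrix. For $i\notin S'$, let $\mathcal A_i$ be the event that
$$\Big\|\frac{\ell_j}{\ell_i}\rho_{ij}\,z\pm\ell_jQ^{1/2}H(u_j-\rho_{ij}u_i)\Big\|\le1\quad\text{for all }j\notin S'\text{ and both signs}.\tag{4}$$

**Lemma 3.** *For a consistent Gaussian design, w.h.p. $\mathcal A_{J_s}$ holds and $\max_{j\notin S}\|Z^Ta_j^S\|\le1$.*

*Proof.* We have $V_j=Z^Ta_j^S+R^TGP_Sx_j$. Given $(J,Z,X_S)$, the matrix $R^TGP_S$ has the law of $(R^TR)^{1/2}HP_S$. Consider the event
$$\|Z^Ta_j^S\pm C^{1/2}HP_Sx_j\|\le1\quad\text{for all }j\notin S\text{ and both signs}.\tag{5}$$
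By Lemma 2(a) and the symmetry of $H$, it holds w.h.p. for $C=R^TR$. It defines a symmetric convex set of values of $C^{1/2}H$. By Anderson's inequality (C1), its conditional probability can only increase when $C$ decreases in the semidefinite order. Taking $C=0$ proves the second claim.

By (C2), w.h.p. $X_S^TX_S\preceq N\Sigma_{SS}$. Also, $\Theta^S$ dominates $\Theta^{S'}$ padded with zeros. Hence w.h.p.
$$R^TR\succeq Z^T\Theta^SZ/N\succeq Q,$$
and (5) holds w.h.p. with $C=Q$.

Replacing $Z'$ by $-Z'$ changes neither $Q$ nor the joint law. So w.h.p. (5) holds for both $Z'$ and $-Z'$, with the same $H$. Averaging the two removes all terms of $Z^Ta_j^S$ except the last. With $i=J_s$, that term is $(\ell_j/\ell_i)\rho_{ij}z$, and $P_Sx_j=\ell_j(u_j-\rho_{ij}u_i)$. This gives (4); the case $j=i$ is trivial. ∎

### 4.2. A lower bound on the interference

Call a set $A$ of size $s$ *good* if $\|a_j^A\|\le2$ for all $j\notin A$. Fix $\varepsilon\in(0,1/3)$.

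**Lemma 4.** *For a consistent Gaussian design:*

(a) *W.h.p., $S$ is good.*

(b) *W.h.p., $\sum\rho_{ij}^2\le p^2(\log s)/s$, where the sum is over distinct $i,j\notin S'$ for which both $S'\cup\{i\}$ and $S'\cup\{j\}$ are good.*

(c) *With probability at least $\varepsilon-o(1)$, we have $N\ell_{J_s}^2Q\succeq(1-2\varepsilon)sM$.*

*Proof.* (a) For fixed $a$, the variable $\|Z^Ta\|^2$ has mean $\|a\|^2$ and second moment at most $3\|a\|^4$. If $\|a\|>2$, the Paley–Zygmund inequality gives $\mathbb P[\|Z^Ta\|>1]\ge3/16$. Now apply the second claim of Lemma 3.

(b) Draw one more index $J_{s+1}$ without replacement, and put $i=J_s$, $j=J_{s+1}$. The last coordinate of $a_j^S$ is $\alpha_{ji}=(\ell_j/\ell_i)\rho_{ij}$. By exchangeability,
$$\mathbb E[\alpha_{ji}^2\,\mathbf 1\{S\text{ good}\}]\le4/s .$$
Since $2\rho_{ij}^2\le\alpha_{ij}^2+\alpha_{ji}^2$, the sum in (b) has mean at most $4p^2/s$. Markov's inequality gives the claim.

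(c) Let $U=S\cup\{J_{s+1}\}$ and $\Theta=\Theta^U$. The off-diagonal part of row $l$ of $\Theta$ is $-\Theta_{ll}\,a_l^{U\setminus\{l\}}$. By (a), exchangeability and Markov's inequality, w.h.p. all but $o(s)$ indices $l\in U$ satisfy
$$(\Theta^2)_{ll}\le5\,\Theta_{ll}^2.\tag{6}$$

Let $\vartheta$ be the $\lceil\varepsilon(s+1)\rceil$th smallest diagonal entry of $\Theta$, and let $f(x)=\min(x,\sqrt s\,\vartheta)$. If $\Theta_{ll}\ge\vartheta$, then for all $x\ge0$,
$$f(x)\ge\vartheta\Big\{\frac x{\Theta_{ll}}-\frac{x^2}{4\sqrt s\,\Theta_{ll}^2}\Big\}.$$
If (6) also holds, the spectral theorem gives $f(\Theta)_{ll}\ge\vartheta(1-2/\sqrt s)$. Thus w.h.p. $\operatorname{tr}f(\Theta)\ge(1-\varepsilon-o(1))s\vartheta$.

Put $A=f(\Theta^{S'})$, so that $0\preceq A\preceq\Theta^{S'}$. Eigenvalue interlacing between $\Sigma_{S'S'}$ and $\Sigma_{UU}$ gives
$$\operatorname{tr}A\ge\operatorname{tr}f(\Theta)-2\sqrt s\,\vartheta\ge(1-\varepsilon-o(1))s\vartheta .$$
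Also $\|A\|_F^2\le\sqrt s\,\vartheta\operatorname{tr}A=o((\operatorname{tr}A)^2)$.

Given the indices, $Z'^TAZ'$ has mean $(\operatorname{tr}A)M$, and each entry has variance at most $2\|A\|_F^2$. This matrix also vanishes on the kernel of $M$. Hence w.h.p. $NQ\succeq(1-2\varepsilon)s\vartheta M$.

Finally, $J_s$ is uniform on $U$, so $\Theta_{J_sJ_s}\le\vartheta$ with probability at least $\varepsilon$. In that case $\ell_{J_s}^2\ge1/\Theta_{J_sJ_s}\ge1/\vartheta$. ∎

### 4.3. A code for the Gaussian channel

The event $s\,z^TMz\ge(1-\varepsilon)\varphi$ has a fixed positive probability and is independent of the event in Lemma 4(c). By Lemmas 3 and 4, Markov's inequality and Fubini's theorem, we can fix a value of $(J_1,\dots,J_{s-1},Z',z)$ for which this event and the bound in Lemma 4(b) hold, together with a set $T_0$ of at least $cp$ indices, for a constant $c>0$, such that every $i\in T_0$ satisfies the following:

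- $S'\cup\{i\}$ is good;
- $N\ell_i^2Q\succeq(1-2\varepsilon)sM$;
- $\mathbb P_H[\mathcal A_i]\ge1-o(1)$, uniformly in $i$.

Define
$$\tau^2=z^TQz,\qquad d=\frac N{(1-3\varepsilon)\psi},\qquad h_0^2=\kappa d=\frac N{(1-3\varepsilon)\varphi}.$$
For $i\in T_0$ we have $1/(\tau\ell_i)\le h_0$ and $\|Q\|\ell_i^2\ge1/d$.

We use (4) in two ways. Let $g\sim N(0,I_p)$ and $i\in T_0$. Taking the inner product with $z$ shows that w.h.p.
$$\frac{\ell_j}{\ell_i}\rho_{ij}+\tau\ell_j\langle g,u_j-\rho_{ij}u_i\rangle\le1\quad\text{for all }j\in T_0.\tag{7}$$
Applying the parallelogram law, and then projecting on a leading eigenvector of $Q$, shows that w.h.p.
$$\frac{\ell_j^2}{\ell_i^2}\rho_{ij}^2+\|Q\|\ell_j^2\langle g,u_j-\rho_{ij}u_i\rangle^2\le1\quad\text{for all }j\in T_0.\tag{8}$$

Consider the polyhedron $\mathcal K=\{y:\tau\ell_j\langle u_j,y\rangle\le1\text{ for all }j\in T_0\}$. Inequality (7) says that the point
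$$y_i=\frac{u_i}{\tau\ell_i}+g-\langle g,u_i\rangle u_i$$
lies on the face of $\mathcal K$ with outer normal $u_i$.

Put $h_1=h_0+(\log p)^{1/4}$. W.h.p. the vector $h_1u_i+g$ equals $y_i$ plus a positive multiple of $u_i$. Its Euclidean projection onto $\mathcal K$ is then $y_i$, and the direction of the residual reveals $i$. So $i$ can be decoded from $h_1u_i+g$ with vanishing error, uniformly over $T_0$. The use of the disjoint prisms over the faces of a polyhedron comes from Nazarov's (2003) work on Gaussian perimeter.

Let $T\subseteq T_0$ satisfy $\log|T|\sim\log p$, and let $I$ be uniform on $T$. Let $\operatorname{mmse}(h)$ be the minimum mean squared error for estimating $u_I$ from $hu_I+g$. Fano's inequality and the I-MMSE formula (C3) give
$$(1-o(1))\log p\le\int_0^{h_1}h\operatorname{mmse}(h)\,dh.\tag{9}$$

### 4.4. The three bounds

*First bound.* Since $\operatorname{mmse}\le1$, inequality (9) gives $h_0^2\ge(2-o(1))\log p$. In particular $h_1\sim h_0$. Also $N/s\to\infty$, so $N\sim n$.

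*Second bound.* Join two indices of $T_0$ when $|\rho_{ij}|>\varepsilon$. By Lemma 4(b), this graph has average degree $O(p(\log s)/s)$. By Turán's theorem it has an independent set $T_1$ of size at least a constant times $s/\log s$. The Sudakov–Fernique inequality gives
$$\mathbb E\max_{j\in T_1}\langle g,u_j\rangle\ge\sqrt{(1-\varepsilon)(2-o(1))\log s}.$$
For any $i\in T_0$, (8) bounds this maximum by $\sqrt d+|\langle g,u_i\rangle|$ w.h.p. The maximum is a 1-Lipschitz function of $g$, so its mean is at most $\sqrt d+O(1)$. Hence $d\ge(1-\varepsilon)(2-o(1))\log s$.

*Third bound.* We show that $d\ge(2-o(1))\log p/(3+\log\kappa)$, and may assume that $d\le2\log p$.

We first equalize the lengths $\ell_j$. A centered Gaussian exceeds its standard deviation in absolute value with probability above $0.3$. So (8) implies both $\|Q\|\ell_j^2(1-\rho_{ij}^2)\le1$ and $\ell_j^2\rho_{ij}^2\le\ell_i^2$. Thus $\ell_j^2\le(1+d)\ell_i^2$ for all $i,j\in T_0$. Put $\eta=1/\log p$. By the pigeonhole principle there is $T\subseteq T_0$ with $\log|T|\sim\log p$ on which the lengths differ by a factor of at most $1+\eta$.

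For $i\in T$, (8) and the Cauchy–Schwarz inequality give, w.h.p.,
$$\max_{j\in T}\langle u_j,hu_i+g\rangle\le(1+\eta)\sqrt{h^2+d}+|\langle g,u_i\rangle| .$$
Let $\Phi(h)=\mathbb E\max_{j\in T}\langle u_j,hu_I+g\rangle$. Using the Lipschitz property again,
$$h\le\Phi(h)\le\sqrt{h^2+d}+O(1)\qquad\text{for }0\le h\le h_1 .$$

We now bound the Bayes error by that of the maximum likelihood estimator $\hat u$, which attains the maximum in $\Phi$. Pathak and Zhivotovskiy (2026) and Zadik (2026) use the same device to study Gaussian widths. The function $\Phi$ is convex, with $\Phi'(h)=\mathbb E\langle\hat u,u_I\rangle$ almost everywhere. So $\operatorname{mmse}(h)\le2(1-\Phi'(h))$. Integrating (9) by parts and dropping a nonpositive boundary term gives
$$(1-o(1))\log p\le2\int_0^{h_1}(\Phi(h)-h)\,dh\le\frac d2+d\operatorname{arsinh}\frac{h_1}{\sqrt d}+O(\sqrt{\log p}).$$
The claim follows because $h_1/\sqrt d\to\sqrt\kappa$ and $1+2\operatorname{arsinh}\sqrt\kappa<3+\log\kappa$.

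Substituting the definitions of $h_0$ and $d$ in the three bounds and letting $\varepsilon\downarrow0$ proves Theorem 2. ∎

## 5. Proof of Theorem 3

### 5.1. A design with two groups of observations

In a Gaussian design, a correlation of $1-\eta$ with an active covariate leaves $V_j$ a margin of order $\eta$ against fluctuations of order $\sqrt\eta$. We make both of order $\eta$. A few observations identify the blocks, and the remaining ones, on a smaller scale, distinguish covariates within a block.

Put
$$n_1=\lceil\varepsilon n/4\rceil,\qquad n_2=n-n_1,\qquad\eta=\frac{\varepsilon}{8(2K+1)^2},\qquad m=n^6 .$$
Then $n_2\ge(1+\varepsilon/2-o(1))\,2\varphi\log p$ and $\log m=o(\log p)$.

Split the covariates into $m$ blocks whose sizes differ by at most one. Draw independent uniform vectors $u_k\in\{\pm n_1^{-1/2}\}^{n_1}$, one for each block, and $y_j\in\{\pm n_2^{-1/2}\}^{n_2}$, one for each covariate. Set
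$$X_j=\sqrt n\,\big(\sqrt{1-\eta}\;u_{k(j)},\ \sqrt\eta\;y_j\big).$$

*Near isometry.* W.h.p. the active indices lie in distinct blocks. Let $A_1$ have columns $u_{k(J_l)}$, let $A_2$ have columns $y_{J_l}$, and put $\widehat\Sigma=X_S^TX_S/n$. By (C2), w.h.p. each of $A_1^TA_1$, $A_2^TA_2$ and $\widehat\Sigma$ is within $O(1/\sqrt{\log p})$ of the identity. This is the estimate required by (D1).

*The certificate.* Put $R_a=A_a\widehat\Sigma^{-1}Z$ for $a=1,2$, and $\xi_j=R_2^Ty_j$. Then $R_a^TR_a=s(M+o_P(1))$, and
$$V_j=(1-\eta)R_1^Tu_{k(j)}+\eta\,\xi_j\quad\text{for every }j.\tag{10}$$
For $j\notin S$, the vector $y_j$ is independent of $(R_2,Z)$. Hoeffding's inequality gives
$$\mathbb P\big[\langle v,\xi_j\rangle\ge t\mid R_2,Z\big]\le\exp\{-n_2t^2/(2\|R_2v\|^2)\}.$$
The analogous bound holds for $R_1^Tu_k$ in unoccupied blocks. Union bounds, with $\varphi\ge s/K$, show that w.h.p.:

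1. $\|\xi_j\|\le2K$ for all $j\notin S$.
2. $\|R_1^Tu_k\|=o(1)$ uniformly over unoccupied blocks.
3. $\langle z_l,\xi_j\rangle\le1-\varepsilon/8$ whenever $j\notin S$ shares a block with $J_l$.

The third item uses $\|R_2z_l\|^2\le(1+o(1))\varphi$ and $(1+\varepsilon/2)(1-\varepsilon/8)^2>1$.

The vectors $\xi_{J_l}-z_l$ are the rows of $EZ$, where $E=A_2^TA_2\widehat\Sigma^{-1}-I$ is independent of $Z$. By Hoeffding's inequality, w.h.p. they all have norm $O(\|E\|\sqrt{\log s})=o(1)$.

In unoccupied blocks, (10) now gives $\|V_j\|\le2K\eta+o(1)$. In the block of $J_l$, subtract the identity (10) for $V_{J_l}=z_l$. This gives $V_j=z_l+\eta(\xi_j-\xi_{J_l})$, and so
$$\|V_j\|^2\le1-\frac{\eta\varepsilon}4+\eta^2(2K+1)^2+o(1)=1-\frac{\eta\varepsilon}8+o(1).$$

*Density.* Inequality (2) is unchanged by rescaling rows, so rescale all entries to $\pm1$. Apply Hoeffding's inequality across the $m$ independent blocks. W.h.p., every empirical mixed moment of order two or four of the coordinates of the columns is within $O(\sqrt{\log n/m})$ of its mean. A unit vector $y$ has $\|y\|_1^4\le n^2$. So the two averages in (2) are within $o(1)$ of their means, uniformly over unit $y$. These means are at most $3$ and exactly $1$, respectively. Hence (2) holds with $L=4$.

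By Fubini's theorem, some realization of the design satisfies (2) and makes all the other events hold w.h.p. over $(J,Z)$. Lemma 2(b) completes the proof of part (a). ∎

### 5.2. The lower bound

Here the only useful randomness comes from the other active rows. We show that they hinder decoding at least as much as Gaussian noise with the same covariance.

Write $x_j=X_j/\sqrt n$ and fix $\varepsilon\in(0,1/2)$. By Lemma 2(a), we may fix a value $z$ of $z_s$, with $s\,z^TMz\ge(1-\varepsilon)\varphi$, given which $\max_j\|V_j\|\le1$ w.h.p. The variables $c_l=\langle z_l,z\rangle$, $l<s$, are independent, symmetric and bounded by one. Their common variance $m_2=z^TMz$ is at least $1/(2K)$.

Put $i=J_s$. W.h.p. no other column equals $x_i$: a copy inside $S$ is excluded by (D1), and a copy outside $S$ would prevent uniqueness in (1). Since $s^2=o(p)$, we may take $J_1,\dots,J_s$ independent and uniform, at a total variation cost of $o(1)$.

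For $j\ne i$, define a linear function and a seminorm by
$$f_j(x)=\frac{\langle x_j-x_i,x\rangle}{1-\langle x_i,x_j\rangle},\qquad F(y)=\max_{j\ne i}\Big|\sum_{l<s}y_lf_j(x_{J_l})\Big| .$$
Note that $f_j(x_i)=-1$.

**Step 1: Removing the inverse Gram matrix.** Let $\Delta=\widehat\Sigma^{-1}-I$ and $w=\widehat\Sigma^{-1}(c_1,\dots,c_{s-1},1)^T$. Then $\langle z,V_j\rangle=\sum_lw_l\langle x_j,x_{J_l}\rangle$. The inequality $\langle z,V_j\rangle\le1=\langle z,V_i\rangle$ becomes
$$\sum_{l<s}w_lf_j(x_{J_l})\le w_s .$$
W.h.p. this holds for all $j\ne i$, and by symmetry also with $c$ replaced by $-c$. Let $\Delta'$ be the leading $(s-1)\times(s-1)$ block of $\Delta$, and let $\Delta''$ consist of the first $s-1$ entries of its last column. Then w.h.p.
$$F(c)\le1+D,\qquad D=|\Delta_{ss}|+|\langle\Delta'',c\rangle|+F(\Delta'c)+F(\Delta'').\tag{11}$$

Let $\mathbb E_c$ denote expectation given $J$, and put $\mu=\mathbb E_cF(c)$. Let $e$ be a vector of independent signs and $g$ a standard Gaussian vector. Jensen's inequality and $\mathbb E|c_l|\ge m_2$ give $\mathbb EF(e)\le2K\mu$. By (C4),
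$$\mathbb EF(g)=O(\mu\sqrt{\log s}),\qquad\mathbb E_cF(c)^2=O(\mu^2).$$
By (C4) and (C1), both $\mathbb E_cF(\Delta'c)$ and $F(\Delta'')$ are at most $\sqrt{\pi/2}\,\|\Delta\|\,\mathbb EF(g)$. So (D1) gives $\mathbb E_cD=o_P(1)(1+\mu)$.

Applying the Cauchy–Schwarz inequality on the event where (11) fails, we obtain $\mathbb E_c(F(c)-1)_+=o_P(1)(1+\mu)$. Since $\mu\le1+\mathbb E_c(F(c)-1)_+$, it follows that
$$\mathbb E_c(F(c)-1)_+\to0\quad\text{in probability}.\tag{12}$$

**Step 2: Truncation.** Let $\tau=\log^{-5}p$, and let $\bar f_j$ be $f_j$ clipped to $[-\tau,\tau]$. Apply the contraction inequality (C5) given $J$ and $(|c_l|)$, clipping the $l$th coordinate at $\tau|c_l|$. This gives
$$\mathbb E_c\Big(\max_{j\ne i}\sum_{l<s}c_l\bar f_j(x_{J_l})-1\Big)_+\le\mathbb E_c(F(c)-1)_+ .$$
By (12), there is a set $T$ of $(1-o(1))p$ indices such that, given $J_s=i$ and uniformly in $i\in T$, w.h.p.
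$$F(c)\le2\qquad\text{and}\qquad\max_{j\ne i}\sum_{l<s}c_l\bar f_j(x_{J_l})\le1+\varepsilon.\tag{13}$$

Fix $i\in T$, and let $v_j^2$ be the variance of $\sum_{l<s}c_lf_j(x_{J_l})$. By (D2), the fourth moment of this sum is at most $\{3+L/((s-1)m_2)\}v_j^4\le4v_j^4$. The Paley–Zygmund inequality and (13) therefore give $v_j\le4$ for all $j$.

**Step 3: Gaussian approximation.** With independent standard normal $g_1,\dots,g_p$, define
$$\mathbb G(f)=\sqrt{(s-1)m_2/p}\,\sum_{k=1}^pg_kf(x_k).$$
The vector $(\mathbb G(\bar f_j))_j$ has the same covariance as the clipped sums in (13).

The coordinates with standard deviation at most $1/\log p$ have Gaussian maximum $o_P(1)$. After standardizing, the other coordinates satisfy the hypothesis of (C6) with $B=\sqrt s\,\tau\log p$. The approximation error is $O(\log^{-1/6}p)$. So (13) gives $\max_j\mathbb G(\bar f_j)\le1+\varepsilon$ w.h.p.

To undo the clipping, use (D2) and $v_j\le4$:
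$$\operatorname{Var}\mathbb G(f_j-\bar f_j)\le\frac{(s-1)m_2}{\tau^2}\,\mathbb Ef_j(x_{J_1})^4\le\frac{Lv_j^4}{(s-1)m_2\tau^2}=o\Big(\frac1{\log p}\Big).$$
By a union bound, $\max_j\mathbb G(f_j)<1+2\varepsilon$ w.h.p., uniformly in $i\in T$.

**Step 4: Channel capacity.** Let $\Gamma=p^{-1}\sum_kx_kx_k^T$. By linearity, $\mathbb G(f_j)=f_j(\Xi)$ for a vector $\Xi\sim N(0,(s-1)m_2\Gamma)$ that does not depend on $i$. Step 3 says that w.h.p. $i$ is the unique maximizer of
$$j\mapsto\langle x_j,(1+2\varepsilon)x_i+\Xi\rangle .$$
So a uniform index $I$ can be decoded from $(1+2\varepsilon)x_I+\Xi$ with vanishing error.

The mutual information is at most the mean Kullback–Leibler divergence of the conditional law of the output from the law of $\Xi$. With $\Gamma^+$ the pseudoinverse, Fano's inequality gives
$$(1-o(1))\log p\le\frac{(1+2\varepsilon)^2\,\mathbb E[x_I^T\Gamma^+x_I]}{2(s-1)m_2}\le\frac{(1+2\varepsilon)^2\,n}{2(s-1)m_2}.$$
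Since $sm_2\ge(1-\varepsilon)\varphi$ and $\varepsilon$ is arbitrary, part (b) follows. ∎

## 6. Discussion

The sparsity-overlap function gives the best possible threshold among Gaussian designs when some row points along a leading eigenvector of $M$, or when $\log s\sim\log p$. For very sparse problems with $\kappa>1$, clustered covariates do strictly better. Their advantage is logarithmic in $\kappa$ for Gaussian designs, and equal to $\kappa$ for the deterministic designs of Theorem 3.

Several questions remain open.

- We have not found the exact Gaussian gain at a given $\kappa>1$. Our bounds on it differ by $2\log\log\kappa+7$ for large $\kappa$.
- Our converses show that the success probability does not tend to one uniformly over strong signals. They do not show that it tends to zero, and they do not cover a $\lambda_n$ tuned to the lengths of the rows.
- Condition (D2) cannot simply be dropped. Divide the columns equally among $s^3$ mutually orthogonal planes, with no two columns parallel and all of norm $\sqrt n$. W.h.p. each plane holds at most one active column, and then $\|V_j\|<1$ off the support. By Lemma 2(b) this design is consistent with $n=2s^3$, for every $p$. We do not know whether $2\varphi\log p$ is a lower bound for all matrices when $s$ exceeds every power of $\log p$.

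## Appendix A: Proof of Lemma 1

The inequalities $\varphi\le\psi\le s$ and the criterion for $\kappa=1$ follow from the definitions and $\operatorname{tr}M=1$. Next,
$$\varphi/s\ge\mathbb E[z_1^TMz_1]=\operatorname{tr}M^2\ge1/K.$$
For $K\ge2$ and $a=\|M\|$,
$$\operatorname{tr}M^2\ge a^2+\frac{(1-a)^2}{K-1}=\frac{Ka^2+1-2a}{K-1}\ge\frac{2(\sqrt K-1)a}{K-1}=\frac{2a}{1+\sqrt K}.\qquad∎$$

## Appendix B: Proof of Lemma 2

Suppose that $X_S$ has full column rank. Let $\widehat B_S$ solve (1) restricted to $S$, with subgradient $\widehat Z$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_S$. The optimality conditions give
$$\widehat B_S-B_S^*=(X_S^TX_S)^{-1}(X_S^TW-n\lambda_n\widehat Z).\tag{14}$$
Padding $\widehat B_S$ with zeros solves (1) exactly when the vectors
$$\widehat V_j=\widehat Z^T(X_S^TX_S)^{-1}X_S^TX_j+\frac{W^T\Pi X_j}{n\lambda_n},\qquad j\notin S,$$
have norm at most one. If all these norms are below one and no row of $\widehat B_S$ vanishes, the solution is unique [OWJ, Lemma 2].

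(a) Fix $n$, take all $t_l=t$, and let $t\to\infty$ through the integers. The right side of (14) stays bounded, so $\widehat Z\to Z$. By consistency and Fatou's lemma, recovery occurs for infinitely many $t$ with probability $1-o(1)$. On that event,
$$\|V_j+W^T\Pi X_j/(n\lambda_n)\|\le1\quad\text{for all }j\notin S.$$
By symmetry, the same holds w.h.p. with $-W$ in place of $W$. Averaging the two gives $\|V_j\|\le1$.

(b) W.h.p., $\|W^TX_j\|$ and $\|W^T\Pi X_j\|$ are at most $3\sigma\sqrt{n\log p}=\gamma n\lambda_n/3$ for every $j$. Then (14) gives $\|\widehat B_S-B_S^*\|_F\le4\lambda_n\sqrt s<b_n$. So no row vanishes, and
$$\|\widehat Z-Z\|_F\le8\lambda_n\sqrt s/b_n=\gamma/6 .$$
Since $\|(X_S^TX_S)^{-1}X_S^TX_j\|\le2$, we get $\|\widehat V_j\|\le1-\gamma+\gamma/3+\gamma/3<1$. ∎

## Appendix C: Standard inequalities

**(C1)** [Anderson (1955).] Let $g_1,g_2$ be centered Gaussian vectors with $\operatorname{Cov}g_1\preceq\operatorname{Cov}g_2$. Then $\mathbb P[g_1\in\mathcal C]\ge\mathbb P[g_2\in\mathcal C]$ for every closed symmetric convex set $\mathcal C$. Hence $\mathbb EF(g_1)\le\mathbb EF(g_2)$ for every seminorm $F$.

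**(C2)** An $a\times b$ standard Gaussian matrix $H$ satisfies $\mathbb P[\|H\|>\sqrt a+\sqrt b+t]\le e^{-t^2/2}$ [Davidson and Szarek (2001)]. If $a\ge b$ and $H$ has independent standard Gaussian or sign entries, then $\|H^TH/a-I\|\le C\sqrt{b/a}$ with probability at least $1-2e^{-b}$ [Vershynin (2018), Theorem 4.6.1].

**(C3)** [Guo, Shamai and Verdú (2005).] For a bounded random vector $u$ and an independent standard Gaussian $g$, the mutual information between $u$ and $hu+g$ is $\int_0^ht\operatorname{mmse}(t)\,dt$.

**(C4)** [Ledoux and Talagrand (1991), Chapter 4.] Let $F$ be a seminorm, $e$ a vector of independent signs, and $g$ standard Gaussian. Let $c$ have independent symmetric entries bounded by one. Then $\mathbb EF(c)^q\le\mathbb EF(e)^q$ for $q\ge1$, and
$$\mathbb EF(e)^2\le C(\mathbb EF(e))^2,\qquad\sqrt{2/\pi}\,\mathbb EF(e)\le\mathbb EF(g)\le\mathbb E\|g\|_\infty\,\mathbb EF(e).$$

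**(C5)** [Ledoux and Talagrand (1991), inequality (4.20) in the proof of Theorem 4.12.] Let $\Psi$ be convex and nondecreasing, and let each $\chi_l$ be 1-Lipschitz with $\chi_l(0)=0$. For every finite set $\mathcal T$ of vectors,
$$\mathbb E\Psi\Big(\max_{t\in\mathcal T}\sum_le_l\chi_l(t_l)\Big)\le\mathbb E\Psi\Big(\max_{t\in\mathcal T}\sum_le_lt_l\Big).$$

**(C6)** [Chernozhukov, Chetverikov and Kato (2017), Proposition 2.1 and Remark 2.1.] Let $\xi_1,\dots,\xi_k$ be independent centered vectors of dimension at most $p$, whose entries have variance one and are bounded by $B$. Then $k^{-1/2}\sum_l\xi_l$ and the centered Gaussian vector with the same covariance give each hyperrectangle probabilities that differ by at most $C\{B^2\log^7(pk)/k\}^{1/6}$.
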